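\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\pt}{\partial}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcK}{\mathcal K}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

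\begin{document}

\title{\bfseries On Controllability of $N$-dimensional Hyperbolic Equations with a Chain of Degenerate Points: a Root-exponential Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the equation $\pt_t^2u-\Div(w\nabla u)=\chi_\om f$ in a bounded domain of $\R^N$, $N\ge2$, with countably many degenerate points that lie on a line and converge to an interior point. The control acts near the whole boundary and in disjoint balls, one around each degenerate point, of radius half the distance to the next point. The weight $w$ is bounded, is continuous and positive away from the points and their limit, and equals one outside the concentric balls of half the radius. When the $n$th point lies at distance $\exp(-bn^\gamma)$ from the limit, we prove that the equation is exactly controllable for every such weight if and only if $\gamma\ge1/2$ or $N\ge6$. In the remaining cases we construct a weight for which exact controllability fails in every time. The obstruction is a wave that is guided by the control balls while almost all of its mass stays outside them. The positive result rests on an estimate for almost nonradiating sources that gains a logarithm over the uncertainty principle.
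\end{abstract}

\section{Introduction}

Exact controllability asks whether a force applied in part of a medium can steer any state to any other. For wave equations with smooth positive coefficients, the answer is essentially decided by the rays of geometric optics (\cite{BLR}). When the coefficient vanishes somewhere, a natural remedy is to put the degenerate set inside the control region and remove it by a cut-off. We determine how far this remedy extends along a sequence of degenerate points.

The control of degenerate hyperbolic equations was first studied in one dimension. Boundary degeneracy is treated in \cite{Gueye,ACL} and interior degeneracy in \cite{BaiChai}. In higher dimensions, Yang and Wu \cite{YW} consider the weight $|x|^\alpha$, with a control region that contains the origin and a neighborhood of part of the boundary. In contrast, \cite{YG} controls the same equation from the boundary alone, and \cite{YGSZ} studies its boundary stabilization. All three works have a single degenerate point. In their concluding remarks, Yang and Wu raise the case of countably many degenerate points $x_n$, with a control region containing pairwise disjoint balls $B(x_n,r_n)$, and leave it unresolved. The difficulty is that $r_n\to0$. The cut-off errors are then unbounded, and at every frequency infinitely many balls are smaller than the wavelength.

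In this paper, we answer that question for collinear points at distance $\exp(-bn^\gamma)$ from their limit, with radii equal to half the gaps and with control near the whole boundary. We take $w=1$ outside the balls $B(x_n,r_n/2)$, so that the uncontrolled medium is homogeneous. In dimensions $2\le N\le5$, isolating the degenerate points works for all bounded weights of this kind exactly when $\gamma\ge1/2$. In dimensions $N\ge6$ it works for every $\gamma>0$. The counterexample also covers other chains, such as $|x_n|=1/n$. We know of no earlier result of either sign for infinitely many degenerate points in disjoint control balls.

The closest negative results are those of Castro and Zuazua \cite{CZ} and Fanelli and Zuazua \cite{FZ}. From them we borrow the idea of placing quasimodes in disjoint regions that shrink to a point. There, waves are trapped by oscillations of the coefficient outside the observation region, whereas our coefficient is constant outside it. Our quasimodes are related to Rayleigh--Bloch waves along gratings (\cite{PE}). They are localized by a slowly varying envelope, as in the design of optical cavities (\cite{AASN}). The construction uses Beurling's balayage (\cite{Beurling}), neutral coated spheres (\cite{HS}) and high-contrast resonant inclusions (\cite{Zhikov}). For the positive result we use the resolvent criterion of \cite{BZ,Miller}. The main estimate continues a half-space Fourier representation analytically. A related idea underlies the qualitative uniqueness theorem of \cite{BFHT}.

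The paper is organized as follows. Section \ref{Se2} states the results. Section \ref{Se3} treats well-posedness and reduces the problem to a stationary one. Section \ref{Se4} proves two estimates for the Helmholtz operator, from which Section \ref{Se5} derives exact controllability. Section \ref{Se6} constructs the counterexample, and Section \ref{Se7} contains concluding remarks.

\section{Problems and main results}\label{Se2}

Let $N\ge2$, and let $\Om\subset\R^N$ be a bounded smooth domain with boundary $\Gamma$ and $0\in\Om$. We consider
\begin{equation}\label{EQ}
\begin{cases}
\pt_t^2u-\Div(w\nabla u)=\chi_\om f,&\mbox{in }Q=\Om\times(0,T),\\
u=0,&\mbox{on }\Gamma\times(0,T),\\
u(0)=u_0,\ \pt_tu(0)=u_1,&\mbox{in }\Om.
\end{cases}
\end{equation}
Write $x=(s,y)\in\R\times\R^{N-1}$. A \emph{chain} is given by a sequence $(a_n)_{n\ge n_0}$ that decreases strictly to $0$ and whose gaps $h_n=a_n-a_{n+1}$ are nonincreasing. Set
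\[
x_n=(a_n,0),\quad r_n=h_n/2,\quad B_n=B(x_n,r_n),\quad \theta B_n=B(x_n,\theta r_n),\quad S=\{0\}\cup\{x_n\}_{n\ge n_0}.
\]
The balls $B_n$ are pairwise disjoint. We assume that they lie in $\Om$, fix $0<\delta<\dist(\bigcup_nB_n,\Gamma)$, and take
\begin{equation}\label{omega}
\om=\{x\in\Om\mid\dist(x,\Gamma)<\delta\}\cup\bigcup_nB_n .
\end{equation}
A weight $w$ is \emph{admissible} if it is bounded, is continuous and positive on $\overline\Om\setminus S$, and equals $1$ outside $\bigcup_n\frac12B_n$. An example is $w=(2|x-x_n|/r_n)^{\alpha_n}$ on $\frac12B_n$, with arbitrary $\alpha_n>0$.

We write $\|\cdot\|_E$ for the norm of $L^2(E)$, and omit $E$ when it is the whole domain of the function. Let $\mcH_0^1(\Om)$ be the completion of $C_0^\infty(\Om)$ in the norm $(\|\sqrt w\nabla u\|^2+\|u\|^2)^{1/2}$, and let $A=-\Div(w\nabla\cdot)$ be the associated self-adjoint operator. The system is \emph{exactly controllable in time $T$} if any two states in $\mcH_0^1(\Om)\times L^2(\Om)$ can be joined by a control $f\in L^2(Q)$.

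\begin{theorem}\label{T1}
Let the chain be $a_n=\exp(-bn^\gamma)$, $n\ge n_0$, with $b,\gamma>0$, and let $\om$ be given by \eqref{omega}. Assume that $\gamma\ge1/2$ or $N\ge6$. For every $\bar w\ge1$ there are $C,T>0$ such that, for all admissible $w\le\bar w$,
\begin{equation}\label{res}
\|u\|\le C\Big(\frac{\|(A-\la^2)u\|}{1+\la}+\|u\|_\om\Big),\qquad u\in D(A),\ \la\ge0,
\end{equation}
and \eqref{EQ} is exactly controllable in time $T$.
\end{theorem}

The next theorem shows that neither threshold can be lowered.

\begin{theorem}\label{T2}
Let $2\le N\le5$, let $\om$ be given by \eqref{omega}, and assume that the chain satisfies
\begin{equation}\label{slow}
\limsup_{n\to\infty}\frac{a_n}{h_n\log(1/h_n)}=\infty.
\end{equation}
For every $\alpha\in(0,2)$ there is an admissible weight $w\le2$, smooth outside $S$ and equal to a positive multiple of $|x-x_n|^\alpha$ near each $x_n$, such that \eqref{EQ} is not exactly controllable in any time.
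\end{theorem}

For $a_n=\exp(-bn^\gamma)$ with $\gamma<1$, the quotient in \eqref{slow} is comparable to $n^{1-2\gamma}$. This gives the following classification.

\begin{corollary}
Let $a_n=\exp(-bn^\gamma)$ with $b,\gamma>0$, and let $\om$ be given by \eqref{omega}. Then \eqref{EQ} is exactly controllable in some time for every admissible weight if and only if $\gamma\ge1/2$ or $N\ge6$.
\end{corollary}

The threshold is sharp on a finer scale too. The chain $\exp(-b\sqrt n)$ falls under Theorem \ref{T1} for every $b>0$, while $\exp(-\sqrt n/\log\log n)$ satisfies \eqref{slow}.

\begin{remark}
Unique continuation holds for every chain and every admissible weight. A free solution that vanishes on $\om\times(0,T)$ solves the constant coefficient wave equation in $\Om\setminus\{0\}$, so for large $T$ it vanishes by Holmgren's theorem. The systems of Theorem \ref{T2} are therefore approximately controllable.
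\end{remark}

\section{Well-posedness}\label{Se3}

An admissible weight is locally bounded below outside the closed null set $S$. Hence the form $\|\sqrt w\nabla u\|^2$ is closable, $A\ge0$ is well defined, and $D(A^{1/2})=\mcH_0^1(\Om)\supset H_0^1(\Om)$. By the spectral theorem, \eqref{EQ} has a unique solution in $C([0,T];\mcH_0^1(\Om))\cap C^1([0,T];L^2(\Om))$ for all data in $\mcH_0^1(\Om)\times L^2(\Om)$ and all $f\in L^2(Q)$.

Let $\chi_n\in C_0^\infty(\frac35B_n)$ be rescaled copies of one function, with $0\le\chi_n\le1$ and $\chi_n=1$ near the closure of $\frac12B_n$.

\begin{lemma}\label{Lext}
Let $u\in\mcH_0^1(\Om)$ and $n_1\ge n_0$. Put $m_n=0$ for $n<n_1$, and let $m_n$ be the mean of $u$ on $B_n\setminus\frac12B_n$ for $n\ge n_1$. Then $v=u-\sum_n\chi_n(u-m_n)$ belongs to $H_0^1(\Om)$, and with $C=C(N)$,
\[
\|v\|_{B_n}\le C\|u\|_{B_n},\qquad
\|\nabla v\|_{B_n}\le C\|\sqrt w\nabla u\|_{B_n}+C\one_{n<n_1}r_n^{-1}\|u\|_{B_n}.
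\]
\end{lemma}

\begin{proof}
For $u\in C_0^\infty(\Om)$ the series converges in $H^1$, and on $B_n$ we have $\nabla v=(1-\chi_n)\nabla u-(u-m_n)\nabla\chi_n$. This vanishes on $\frac12B_n$, and $w=1$ on the remaining annulus. The Poincar\'e inequality on the annulus gives the bounds, and the general case follows by density.
\end{proof}

We use the following criterion (\cite[Theorem 5.1]{Miller}; see also \cite{BZ}). Suppose that $\mathcal A$ is self-adjoint, $\mathcal C$ is bounded, and $\|z\|^2\le M\|(\mathcal A-\la)z\|^2+M\|\mathcal Cz\|^2$ for all $z\in D(\mathcal A)$ and $\la\in\R$. Then $\|z\|^2\le C_T\int_0^T\|\mathcal Ce^{it\mathcal A}z\|^2dt$ for every $T>\pi\sqrt M$.

\begin{lemma}\label{Lhautus}
{\rm(i)} If \eqref{res} holds, then \eqref{EQ} is exactly controllable in a time that depends only on $\Om$ and the constant in \eqref{res}.

{\rm(ii)} Suppose there are $\la_j\to\infty$ and $z_j\in D(A)$ with $\|z_j\|\to1$, $\|z_j\|_\om\to0$ and $\|(A-\la_j^2)z_j\|=o(\la_j)$. Then \eqref{EQ} is not exactly controllable in any time.
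\end{lemma}

\begin{proof}
(i) Let $J=(A+\chi_\om)^{1/2}$. Lemma \ref{Lext} with $n_1=n_0$ and the Poincar\'e inequality give $J\ge c>0$. Estimate \eqref{res} remains true with $J^2$ in place of $A$. For $\la\ge0$ write $z=z'+z''$, where $z'$ is the spectral component with $|J-\la|\le1$. Then
\[
\|z''\|\le\|(J-\la)z\|,\qquad\|(J^2-\la^2)z'\|\le(2\la+1)\|(J-\la)z\|,
\]
so $\|z\|\le C(\|(J-\la)z\|+\|z\|_\om)$. Since $J+\la\ge c$, we obtain
\[
\|z_+\|+\|z_-\|\le C\big(\|(J-\la)z_+\|+\|(J+\la)z_-\|+\|z_++z_-\|_\om\big).
\]
By symmetry this holds for all real $\la$. Apply the criterion to $\mathcal A=\operatorname{diag}(J,-J)$ and $z_\pm=z_t\pm iJz$. It shows that $\chi_\om z_t$ observes the energy of solutions of $z_{tt}+J^2z=0$. By duality, $u_{tt}+J^2u=\chi_\om\tilde f$ is exactly controllable. Now take $f=\tilde f-u$.

(ii) Suppose the system is exactly controllable in time $T$. By the open mapping theorem, $(0,z_j)$ is steered to rest by a control $f_j$ that is bounded in $L^2(Q)$. Multiplying the equation by $\cos(t\sqrt A)z_j$ gives
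\[
\|z_j\|^2\le\|f_j\|_Q\,\|\cos(t\sqrt A)z_j\|_{\om\times(0,T)}.
\]
But $\|\cos(t\sqrt A)z_j-\cos(t\la_j)z_j\|\le t\la_j^{-1}\|(A-\la_j^2)z_j\|$. So the right side tends to $0$, a contradiction.
\end{proof}

\section{Estimates for the Helmholtz operator}\label{Se4}

Write $D=-i\nabla$. A wave that runs a length $R$ along a source without radiating can, by the uncertainty principle, be expected to extend to a distance $\sqrt R$ from it. The first lemma reduces this distance to $\sqrt{R/\ell}$, where $e^{-\ell}$ measures the radiation. The threshold $\gamma=1/2$ comes from this gain. In the lemma, points are written $(s,z,x')\in\R\times\R\times\R^{N-2}$, and $e_1$ is the direction of the $s$-axis.

\begin{lemma}\label{LW}
There is an absolute constant $\ell_0$ with the following property. Let $\ell_0\le\ell\le R$, $0<d\le R$ and $\e=e^{-\ell}/R$. Let $V$, $F$ and the distribution $G$ have compact support and satisfy
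\[
(\Delta+1)V=F+G,\qquad\|V\|_{H^1}+\e^{-1}\|F\|\le1,\qquad\supp G\subset\{s\ge0,\ z\le0\}.
\]
Let $\psi$ be smooth and supported within distance $1/20$ of $\{\pm e_1\}$. Then for every $k\ge1$,
\begin{equation}\label{W}
\|\psi(D)V\|_{\{|s|\le R,\ z\ge d\}}\le C_k\Big(e^{-\ell/8}+\Big(\frac{R}{d^2\ell}\Big)^k\Big),
\end{equation}
where $C_k$ depends only on $k$, $N$ and bounds for the derivatives of $\psi$.
\end{lemma}

\begin{proof}
The proof has four steps.

\step{Step 1: Reduction to the plane.}
Let $(\xi,\tau,\xi')$ be dual to $(s,z,x')$. By complex conjugation we may assume that $\psi$ is supported near $e_1$. Let $\Pi$ be the Fourier projection onto $\{3/4\le\xi\le5/4,\ |\xi'|\le1/10\}$, and put $Z=\{|s|\le2R,\ z\ge d/2\}$. We have $\psi(D)V=\psi(D)\Pi V$, and $\psi(D)$ has a Schwartz kernel. So the left side of \eqref{W} is at most $C\|\Pi V\|_Z+C_kd^{-2k}$. Since $\ell\le R$, it suffices to prove
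\begin{equation}\label{W2}
\|\Pi V\|_Z\le C\big(e^{-\ell/8}+e^{-cd}+e^{-c(d^2\ell/R)^{1/3}}\big).
\end{equation}
By Plancherel's theorem in $x'$ and homogeneity, we may fix $\xi'$. Thus we work in the $(s,z)$-plane under the same hypotheses, with $\Delta+1$ replaced by $\Delta+\kappa^2$, where $0.99\le\kappa\le1$. Note that $\|G\|_{H^{-1}}\le C$. Set
\[
p=\kappa^2-\xi^2-\tau^2,\qquad\sigma=e^{-\ell/2}/R,\qquad\mbox{so that}\quad\sigma R=\e/\sigma=e^{-\ell/2}.
\]
For each $\tau$, the set of $\xi\in[3/4,5/4]$ with $|p|\le\sigma$ has length at most $2\sigma$. Plancherel's theorem in $z$ and the Cauchy--Schwarz inequality in $\xi$ therefore give
\begin{equation}\label{UP}
\|\Pi\one_{|p|\le\sigma}(D)h\|_Z\le C(\sigma R)^{1/2}\|h\|=Ce^{-\ell/4}\|h\|,\qquad h\in L^2(\R^2).
\end{equation}

\step{Step 2: The field of $G$.}
Let $W=(\Delta+\kappa^2+i\e)^{-1}G$. Then $\hat V-\hat W=(\hat F+i\e\hat V)/(p+i\e)$. Hence $\|V-W\|\le1$, and the part of $V-W$ with $|p|\ge\sigma$ has norm at most $\e/\sigma$. By \eqref{UP}, $\|\Pi(V-W)\|_Z\le Ce^{-\ell/4}$.

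Let $\mcR$ be the rectangle $1/2\le\re\xi\le3/2$, $-1\le\im\xi\le0$, and write $t=-\im\xi$. On $\mcR$ define
\[
\eta=(\kappa^2+i\e-\xi^2)^{1/2},\qquad\Psi(\xi)=\frac{\langle G,e^{-i(s\xi+z\eta)}\rangle}{2i\,\eta^{3/2}}.
\]
Since $\im(\eta^2)\ge t+\e$, both functions are holomorphic near $\mcR$, with $\eta$ in the open first quadrant. The fundamental solution of $\pt_z^2+\eta^2$ is $e^{i\eta|z|}/(2i\eta)$. So for $z>0$ the Fourier transform of $W$ in $s$ equals $\eta^{1/2}e^{iz\eta}\Psi(\xi)$. From $\|W\|\le2$ we get
\begin{equation}\label{Psi}
\int_{1/2}^{3/2}|\Psi|^2\frac{|\eta|}{\im\eta}\,d\xi\le C.
\end{equation}
For real $\xi\in[1/2,\kappa-\sigma]$ we have $\re(\eta^2)\ge\sigma$, and so $\e=2\re\eta\im\eta\ge|\eta|\im\eta$. Thus
\begin{equation}\label{prop}
\frac{|\eta|}{\im\eta}\ge\frac{|\eta|^2}{\e}\ge\frac\sigma\e=e^{\ell/2}\qquad(1/2\le\xi\le\kappa-\sigma).
\end{equation}

\step{Step 3: Propagating frequencies.}
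Let $W_1$ be the part of $\one_{z>0}W$ with $3/4\le\xi\le\kappa-2\sigma$. Its full Fourier transform has modulus $|\eta|^{1/2}|\Psi|/|\tau-\eta|$. If $|p|\ge\sigma$, then $|\tau^2-\eta^2|\ge\sigma$. Together with $|\eta|^2\ge\sigma$, this implies $|\tau-\eta|\ge\sigma/(3|\eta|)$. By \eqref{Psi} and \eqref{prop}, the part of $W_1$ with $|p|\ge\sigma$ therefore has squared norm at most
\[
\frac C\sigma\int_{3/4}^{\kappa-2\sigma}|\eta|^2|\Psi|^2d\xi\le\frac{C\e}\sigma .
\]
With \eqref{UP}, this gives $\|W_1\|_Z\le Ce^{-\ell/4}$.

\step{Step 4: Grazing and evanescent frequencies.}
It remains to estimate, in $L^2(Z)$,
\begin{equation}\label{contour}
\int_{\kappa-2\sigma}^{5/4}e^{is\xi+iz\eta}\,\eta^{1/2}\,\Psi(\xi)\,d\xi.
\end{equation}
Let $I=[3/4,\kappa-\sigma]$, and let $\Theta(\xi)=\int_It\,|\xi-r|^{-2}dr$ be the angle under which $I$ is seen from $\xi$. In the lower half-plane define
\[
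\mcM(\xi)=\exp\Big(\frac{i\ell}{4\pi}\Big(\log\frac{\xi-\kappa+\sigma}{\xi-3/4}-4\xi\Big)\Big),\qquad\mbox{so that}\quad|\mcM|=\exp\Big(\frac{\ell}{4\pi}(\Theta-4t)\Big).
\]
Put $H=(\xi-\frac12)(\frac32-\xi)\mcM\Psi$. This function is bounded and holomorphic inside $\mcR$.

We claim that $\|H\|_{L^2(\pt\mcR)}\le C$. On the upper side, $|\mcM|^2$ equals $e^{\ell/2}$ on $I$ and $1$ elsewhere, so \eqref{Psi} and \eqref{prop} give the bound. On the other three sides $\Theta\le4t$, so $|\mcM|\le1$. There we also have $|\eta|\ge c$ and $\im\eta\ge ct$. The function $e^{-i(s\xi+z\eta)}$ has modulus $e^{-ts+z\im\eta}$. After a cut-off to a unit neighborhood of the quadrant, its $H^1$ norm is at most $C/t$. Hence $|\Psi|\le C/t$ and $|H|\le C$ on these sides, which proves the claim.

It follows from Cauchy's formula that $H$ has $L^2$ norm at most $C$ on every horizontal or vertical segment in $\mcR$. Indeed, the Cauchy integral over a parallel side is bounded in $L^2$ by Plancherel's theorem, and over a perpendicular side by Hilbert's inequality.

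Now push the contour in \eqref{contour} down to depth $t=1/R$. It becomes two vertical segments and a horizontal one. On all three, $\ell t\le1$, and therefore
\[
|\Psi|\le Ce^{-\ell\Theta/(4\pi)}|H|,\qquad|e^{is\xi}|\le e^2\quad\mbox{for }|s|\le2R.
\]
By the Minkowski and Cauchy--Schwarz inequalities, a vertical segment contributes at most
\[
C\Big(R\int_0^{1/R}\frac{|\eta|}{\im\eta}\,e^{-d\im\eta-\ell\Theta/(2\pi)}dt\Big)^{1/2}.
\]
On the right segment $\im\eta\ge c$, which gives $Ce^{-cd}$. On the left segment $\Theta\ge\pi/2-5t$ and
\[
\frac{|\eta|}{\im\eta}\le\frac{2|\eta|^2}{\im(\eta^2)}\le C\Big(1+\frac\sigma{t+\e}\Big).
\]
Its contribution is at most $Ce^{-\ell/8}(1+\sigma R\log(1+e^\ell))^{1/2}\le Ce^{-\ell/8}$.

On the horizontal segment put $\varrho=|\re\xi-\kappa|+1/R$. There $|\eta|^2\asymp\varrho$ and $\re(\eta^2)\le C/R\le C\im(\eta^2)$, so $\im\eta\asymp|\eta|\asymp\sqrt\varrho$. The interval $I$ contains a piece of length $c\varrho$ within distance $C\varrho$ of $\xi$, so $\Theta\ge c/(R\varrho)$. By Plancherel's theorem in $s$, followed by integration in $z$, this segment contributes at most
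\[
C\sup_{\varrho>0}\exp\Big(-cd\sqrt\varrho-\frac{c\ell}{R\varrho}\Big)\le Ce^{-c(d^2\ell/R)^{1/3}}.
\]
This proves \eqref{W2}.
\end{proof}

We return to the coordinates $(s,y)$ and put $P=\Delta+\la^2$. For a real Schwartz function $\phi$ and a Lipschitz function $m$, integration by parts gives the Rellich identity
\begin{equation}\label{Rel}
-2\int m\,\pt_j\phi\,P\phi=\int\Big(2\pt_j\phi\,\nabla m\cdot\nabla\phi+\pt_jm\,(\la^2\phi^2-|\nabla\phi|^2)\Big).
\end{equation}
When $m$ is the $j$th coordinate $x^j$, it implies
\begin{equation}\label{Rel2}
\|\pt_j\phi\|^2\le\|x^jP\phi\|^2+\|\phi\|\,\|P\phi\|.
\end{equation}
The condition $N\ge6$ enters only through the next lemma.

\begin{lemma}\label{LHR}
Let $N\ge6$. If $\Phi,G_0,G_1$ are smooth with compact support and $P\Phi=\Div_yG_1+G_0$, then
\[
\|\Phi\|\le C(N)\big(\||y|G_1\|+\||y|^2G_0\|\big).
\]
\end{lemma}

\begin{proof}
After a Fourier transform in $s$ and a scaling in $y$, it suffices to treat the operators $\Delta_y\pm1$ on $\R^{N-1}$. Since $N-1\ge5$, the Hardy and Rellich inequalities give $\||y|^{-j}h\|\le C\||D|^jh\|$ for $j=1,2$. By duality, $\||D|^{-j}h\|\le C\||y|^jh\|$. This settles the case $\Delta_y-1$.

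For $\Delta_y+1$, take $\psi\in C_0^\infty(\R^{N-1}\setminus\{0\})$ equal to $1$ near the unit sphere. The same inequalities bound $(1-\psi(D))\Phi$. For $\Phi_1=\psi(D)\Phi$ we have $\|\Phi_1\|\le C\|\nabla\Phi_1\|$, so \eqref{Rel2}, applied to the real and imaginary parts, gives
\[
\|\Phi_1\|\le C\|(1+|y|)\,\psi(D)(\Div_yG_1+G_0)\|.
\]
Here $G_0$ and $G_1$ are convolved with fixed Schwartz functions. Their parts in $|y|\ge1$ are controlled in $L^2((1+|y|)^2dy)$. Their parts in $|y|\le1$ are controlled in $L^1$, because $|y|^{-2}$ is locally square integrable. This proves the lemma.
\end{proof}

\section{Observability inequality and exact controllability}\label{Se5}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
By Lemma \ref{Lhautus}, it suffices to prove \eqref{res}. Suppose that it fails. Then there is a sequence of triples $(w,\la,u)$, whose index we omit, with $w\le\bar w$, $u$ real and
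\[
\|u\|=1,\qquad\|u\|_\om\to0,\qquad\|f\|=o(1+\la),\quad\mbox{where }f=(A-\la^2)u.
\]
Pairing $f$ with $u$ gives $\|\sqrt w\nabla u\|\le C(1+\la)$.

Suppose first that $\la$ stays bounded. The functions $v$ of Lemma \ref{Lext} with $n_1=n_0$ are bounded in $H_0^1(\Om)$, and $\|v-u\|\to0$. A subsequence converges in $L^2$ to a function of norm one that vanishes on $\om$ and solves a Helmholtz equation in the connected set $\Om\setminus\{0\}$. This contradicts analyticity. So we may assume $\la\to\infty$.

\step{Step 1: Removing the weight.}
Choose $\mu\to0$ so slowly that $\mu^{-2}(\|u\|_\om+\la^{-1})\to0$. Let $n_1$ be the first index with $\la r_n<\mu$, and set $E=\bigcup_{n\ge n_1}\frac35B_n$. Fix $\chi_*\in C_0^\infty(\Om)$ equal to $1$ where $\dist(x,\Gamma)\ge\delta/2$. With $m_n$ as in Lemma \ref{Lext}, put
\[
v=\chi_*u-\sum_n\chi_n(u-m_n),
\]
extended by zero. Then $\|v-u\|\to0$ and $\|\nabla v\|\le C\la$. Since $w=1$ wherever $\chi_*$ or a $\chi_n$ varies, we have $Pv=F+g$ in $\R^N$, where $g=g'+g''$ and
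\begin{gather*}
F=[\Delta,\chi_*]u-\Big(\chi_*-\sum_{n<n_1}\chi_n\Big)f,\qquad g'=-\sum_{n<n_1}[\Delta,\chi_n]u,\\
g''=\Div\big(\one_E(\nabla v-w\nabla u)\big)+\la^2\one_E(v-u).
\end{gather*}
Define the $1$-Lipschitz function
\[
\rho(x)=\la^{-1}+\inf_n(|x-x_n|+r_n).
\]
It satisfies $\rho\ge\la^{-1}+|y|$, and $\rho\le\la^{-1}+2r_n$ on $B_n$. Caccioppoli's inequality on $B_n\setminus\frac12B_n$ gives
\[
\|\nabla u\|_{\supp\nabla\chi_n}\le C(\la+r_n^{-1})\|u\|_{B_n}+C\la^{-1}\|f\|_{B_n}.
\]
Hence $\|\rho g'\|\le C\mu^{-2}\la\|u\|_\om+C(\mu\la)^{-1}\|f\|=o(\la)$. The same inequality near $\Gamma$ gives $\|F\|=o(\la)$.

Let $\mcK_k$ denote convolution with $\la^N(1+\la|x|)^{-k}$. For any fixed Schwartz function $\psi$ and any $k$,
\begin{equation}\label{ptwise}
|\psi(D/\la)g|\le C_k\mcK_kg_*,\qquad g_*=|g'|+\one_E\big(\la|\nabla v-w\nabla u|+\la^2|v-u|\big).
\end{equation}
The second term of $g_*$ has norm $O(\la^2)$. It is supported where $\rho\le3/\la$ and $|y|\le\mu/\la$. For $k>N$, Schur's test shows that $\mcK_k\one_E$ has norm $O(\mu^{(N-1)/2})$ on $L^2$. Since $\rho(x)\le\rho(\tilde x)(1+\la|x-\tilde x|)$, we conclude that
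\begin{equation}\label{source}
\|\rho\,\mcK_{N+2}g_*\|=o(\la),\qquad\|\rho\,P\psi(D/\la)v\|=o(\la).
\end{equation}

\step{Step 2: The wave travels along the chain.}
Let $\phi=\psi(D/\la)v$, with $\psi\in C_0^\infty$ real and even. By \eqref{source}, $\|P\phi\|=o(\la^2)$ and $\||y|P\phi\|=o(\la)$. So \eqref{Rel2} gives $\|\nabla_y\phi\|=o(\la)$. The measures $|\hat v|^2$, with frequencies divided by $\la$, are tight because $\|\nabla v\|\le C\la$. Since $\psi$ is arbitrary, they concentrate on $\{\pm e_1\}$.

If $\gamma\ge1$, then $r_n\ge ca_n$ and $\rho\ge c|x|$. In that case \eqref{Rel2} also gives $\|\pt_s\phi\|=o(\la)$, which contradicts $\|v\|\to1$. From now on $\gamma<1$.

Fix $\psi$ equal to $1$ near $\pm e_1$ and supported within distance $1/100$ of these points. Then $\|\phi-u\|\to0$. Put
\[
\mathcal E=\phi^2+\la^{-2}|\nabla\phi|^2 .
\]
We shall reach a contradiction by proving that $\int\mathcal E\to0$.

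\step{Step 3: The regions that are observed directly.}
Let $\mcT=\bigcup_n\{a_{n+1}\le s\le a_n,\ |y|\le0.8\,r_n\}$. We claim that, for fixed $K,X_0>0$,
\begin{equation}\label{direct}
\int_{|y|\le K/\la}\mathcal E\to0,\qquad\int_{|x|\ge X_0}\mathcal E\to0,\qquad\int_{\mcT}\mathcal E\to0.
\end{equation}
The first limit follows from $\|h\|^2_{\{|y|\le K/\la\}}\le4K\la^{-1}\|h\|\|\nabla_yh\|$, applied to $\phi$ and $\nabla\phi/\la$. For the balls with $\la r_n\ge1$, interpolation gives
\[
\|\nabla\phi\|_{B_n}^2\le C\|\phi\|_{B_n}\|\nabla^2\phi\|_{B_n}+C\la^2\|\phi\|_{B_n}^2.
\]
The other balls lie in $\{|y|\le1/\la\}$. Since $\|\phi\|_\om\to0$, it follows that $\int_{\bigcup B_n}\mathcal E\to0$.

Next use \eqref{Rel} in the direction $s$, together with \eqref{source} and $\|\nabla_y\phi\|=o(\la)$. This yields
\begin{equation}\label{mult}
\int\pt_sm\;\mathcal E\to0\qquad\mbox{whenever }|\nabla m|\le C\mbox{ and }|m|\le C\rho.
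\end{equation}
For the second limit in \eqref{direct}, take $m=\int_0^sq(s',y)ds'$, where $q\ge0$ is smooth, vanishes for $|x|\le X_0/2$ and equals $1$ for $|x|\ge X_0$.

For the third, let $m_0(r)=\min(r,9(1-r))$ on $[0,1]$. Let $q_0$ be a cut-off with values in $[0,1]$, equal to $1$ on $[0,0.8]$ and to $0$ beyond $0.9$. Take
\[
m=h_n\,m_0\Big(\frac{s-a_{n+1}}{h_n}\Big)\,q_0\Big(\frac{|y|}{r_n}\Big)\qquad\mbox{for }a_{n+1}\le s\le a_n,
\]
and $m=0$ outside these slabs. On the $n$th slab $\rho\ge r_{n+1}\ge cr_n$, so \eqref{mult} applies. Where $\pt_sm<0$ we have $|s-a_n|\le0.2\,r_n$ and $|y|\le0.9\,r_n$, so the point lies in $B_n$. Thus $\pt_sm\ge\one_\mcT-10\cdot\one_{\bigcup B_n}$, and \eqref{direct} is proved.

\step{Step 4: The region outside the chain.}
Put $L=\log\la$, $\beta=1/\gamma-1>0$ and
\[
\vt(X)=\tfrac12\gamma b^{1/\gamma}\big(\log(1/X)\big)^{-\beta}.
\]
Then $a_{n+1}\sim a_n$ and $r_n\sim\vt(a_n)a_n$. Fix $\nu\in(0,1)$ with $(1-\nu)^{-\beta}<1.05$. Let $L/\la\le X\le X_*$, where $X_*$ is a small constant, and put $Y=X^{1-\nu}$ and $\vt=\vt(X)$. Both $g$ and $g_*$ are supported in the closure of $\bigcup\frac35B_n$. By the choice of $\nu$,
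\begin{equation}\label{cone}
(\supp g\cup\supp g_*)\cap\{|x|\le2Y\}\subset\{|y|\le0.65\,\vt s\}.
\end{equation}
For $0<d\le X$ set $\mathcal G(X,d)=\{|x|\le2X,\ |y|\ge0.7\,\vt s+d\}$. We claim that
\begin{equation}\label{outside}
\int_{\mathcal G(X,d)}\mathcal E\le C_k\Big(X^{\nu/4}+\Big(\frac{X}{\la d^2\log(1/X)}\Big)^k\Big),\qquad k\ge1.
\end{equation}

Choose finitely many unit vectors $\theta\in\R^{N-1}$ with $\max_\theta\theta\cdot y\ge\frac{13}{14}|y|$ for all $y$. With $c_0=0.65\,\vt$, introduce for each $\theta$ the rotated coordinates
\[
\tilde s=\frac{s+c_0\,\theta\cdot y}{\sqrt{1+c_0^2}},\qquad z=\frac{\theta\cdot y-c_0s}{\sqrt{1+c_0^2}}.
\]
The cone in \eqref{cone} lies in each quadrant $\{\tilde s\ge0,\ z\le0\}$. The sets $\{|\tilde s|\le2X,\ z\ge d/2\}$ cover $\mathcal G(X,d)$.

Fix $\chi\in C_0^\infty(B(0,2))$ with $\chi=1$ on $B(0,1)$, and let $V=\chi(x/Y)v$. Then $PV-\chi(x/Y)g$ has $L^2$ norm at most $C\la/Y$. After dilation by $\la$ and division by a constant, Lemma \ref{LW} applies to $V$ in the rotated coordinates, with distance $\la d/2$ and
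\[
R=2\la X,\qquad\e=\frac1{\la Y},\qquad\ell=\log\frac{Y}{2X}\asymp\log\frac1X.
\]
Indeed, $\ell_0\le\ell\le L\le R$, and the rotation is small. We apply the lemma with the symbols $\psi$ and $\xi_j\psi$. On $\{|x|\le2X\}$, replacing $V$ by $v$ costs only $O(1/(\la Y))=O(X^\nu)$. This proves \eqref{outside}.

The set $\{X\le|x|\le2X\}\setminus\mcT$ is contained in $\mathcal G(X,\vt X/50)$. For $s\ge X/2$ this holds because $|y|\ge0.78\,\vt s$ outside $\mcT$. For $|s|<X/2$ it holds because $|y|\ge X/2$, and for $s\le-X/2$ it is immediate. Therefore
\begin{equation}\label{dyadic}
\int_{\{X\le|x|\le2X\}\setminus\mcT}\mathcal E\le C_k\Big(X^{\nu/4}+\Big(\frac{(\log(1/X))^{2\beta-1}}{\la X}\Big)^k\Big).
\end{equation}

\step{Step 5: The case $\gamma\ge1/2$.}
Here $\beta\le1$. Fix $K\ge1$ and $X_0\le X_*$, and let $X_1=KL/\la$. The sum of \eqref{dyadic} with $k=1$ over $X=2^jX_1\le X_0$, $j\ge0$, is at most $CX_0^{\nu/4}+C/K$. By \eqref{outside}, the integral of $\mathcal E$ over $\mathcal G(X_1,K/\la)$ is at most $o(1)+C/K$. Since $\beta\le1$, we have $\vt(X_1)X_1\le CK/\la$. So the rest of the ball $\{|x|\le2X_1\}$ lies in $\{|y|\le CK/\la\}$. With \eqref{direct}, we obtain
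\[
\limsup\int\mathcal E\le CX_0^{\nu/4}+C/K,
\]
where $C$ is independent of $X_0$ and $K$. Letting $X_0\to0$ and $K\to\infty$ gives the contradiction.

\step{Step 6: The case $\gamma<1/2$ and $N\ge6$.}
Here $\beta>1$. Let $X_1=L^{2\beta}/\la$ and $\vt=\vt(X_1)$, so that $\la\vt^2X_1\asymp1$. Summing \eqref{dyadic} as before and using \eqref{direct}, we find
\begin{equation}\label{far}
\int_{|x|\ge X_1}\mathcal E\to0,\qquad\int_{\{X_1\le|x|\le2X_1\}\setminus\mcT}\mathcal E=O(L^{-k})\quad\mbox{for all }k.
\end{equation}
Let $\tau_0(r)\ge r$ be smooth and nondecreasing, equal to $1$ for $r\le0$ and to $r$ for $r\ge2$. Let $q_1$ be smooth, equal to $0$ on $[0,0.7]$ and to $1$ on $[0.75,\infty)$. Put
\[
\tau(s)=\la^{-1}\tau_0(\la\vt s),\qquad\zeta=\chi(x/X_1)\,q_1\big(|y|/\tau(s)\big),\qquad\mcT'=\mcT\cup\{|y|\le2/\la\}.
\]
We have $\vt(s)\sim\vt$ uniformly for $1/\la\le s\le2X_1$. Hence $\{|x|\le2X_1,\ |y|\le0.75\,\tau(s)\}\subset\mcT'$, and $\zeta=1$ on $\{|x|\le X_1\}\setminus\mcT'$. In view of \eqref{direct} and \eqref{far}, the limit $\|\zeta\phi\|\to0$ will give $\|\phi\|\to0$, and so $\int\mathcal E\to0$. Now
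\begin{equation}\label{recut}
P(\zeta\phi)=\Div_y(2\phi\nabla_y\zeta)+2\zeta_s\phi_s+(\zeta_{ss}-\Delta_y\zeta)\phi+\zeta P\phi.
\end{equation}
For $|x|\le2X_1$ we have $|\tau'|\le C\vt$, $\tau|\tau''|\le C$ and $\la\vt\tau\le C$. It follows that
\[
|y||\nabla_y\zeta|+|y|^2\big(\la|\zeta_s|+|\nabla^2\zeta|\big)\le C\one_{\mcT'}+CL^{2\beta}\one_{\{X_1\le|x|\le2X_1\}\setminus\mcT}.
\]
By \eqref{direct} and \eqref{far}, the first three terms on the right of \eqref{recut} contribute $o(1)$ in Lemma \ref{LHR}.

For the last term, note first that $\||y|^2\zeta\,\psi(D/\la)F\|\le CX_1^2\la\to0$. Next, if $x\in\supp\zeta$ and $\tilde x\in\supp g_*$, then $|x-\tilde x|\ge c|y|$. This is clear when $|\tilde x|\ge4X_1$. Otherwise it follows from \eqref{cone}, because $|y|-0.65\,\vt s\ge|y|/14$ on $\supp\zeta$. Using \eqref{ptwise} with $k=N+4$ and then \eqref{source}, we get
\[
\||y|^2\zeta\,\psi(D/\la)g\|\le C\la^{-2}\|\mcK_{N+2}g_*\|\le C\la^{-1}\|\rho\,\mcK_{N+2}g_*\|\to0.
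\]
Lemma \ref{LHR} gives $\|\zeta\phi\|\to0$. The proof is complete.
\end{proof}

\section{Lack of exact controllability}\label{Se6}

We first construct a wave of frequency one whose source lies, up to an exponentially small error, in a row of balls. We then find a weight that produces this source.

\begin{lemma}\label{Lguide}
Let $2\le N\le5$ and $\e>0$. There are $c,M_0>0$ with the following property. Let $(s_j)_{j\in\mathbb Z}$ be increasing, with gaps in $[\frac1{12},\frac16]$, and let $O=\bigcup_jB((s_j,0),\frac1{50})$. For every $M\ge M_0$ there is a real $U\in C_0^\infty(B(0,M))$ with
\[
\|U\|=1,\qquad\|U\|_{\{|y|\le1\}}+\|(\Delta+1)U\|\le\e,\qquad\|(\Delta+1)U\|_{\R^N\setminus O}\le e^{-cM}.
\]
\end{lemma}

\begin{proof}
Let $0<\sigma<1/2$, to be chosen below. The constants $C$ depend only on $N$.

\step{Step 1: A source that does not radiate.}
Let $h\in L^1(\R)$ have spectrum in $[-3,3]$. Bernstein's inequality $\|h'\|_{L^1}\le3\|h\|_{L^1}$ shows that $(h(s_j))\in\ell^1$. Combined with $\|h\|_{L^1}\le\frac16\sum_j|h(s_j)|+\frac16\|h'\|_{L^1}$, it gives $\|h\|_{L^1}\le\sum_j|h(s_j)|$. By the Hahn--Banach theorem, there are real numbers $|c_j|\le1$ such that
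\[
\sum_jc_jh(s_j)=\int h(s)\cos((1+\sigma)s)\,ds
\]
for all such $h$. This is Beurling's balayage \cite{Beurling}.

For an integer $m\ge2$, put $\Lambda=2m/\sigma$ and $q(s)=\big(\frac{\sin(s/\Lambda)}{s/\Lambda}\big)^m$. The spectrum of $q$ lies in $[-\sigma/2,\sigma/2]$, and $\|q\|\ge1/C$. Fix $0\le b_0\in C_0^\infty(B(0,\frac1{50}))$ with integral one, and set
\[
g_0(s,y)=\sum_jc_j\,q(s_j)\,b_0(s-s_j,y).
\]
Then $\|g_0\|^2\le C\sum_jq(s_j)^2\le C\|q\|_{H^1}^2\le C\|q\|^2$. Let $(\xi,\eta)$ be dual to $(s,y)$. The balayage identity gives
\begin{equation}\label{ghat}
\hat g_0(\xi,\eta)=\tfrac12\,\hat b_0(\xi,\eta)\big(\hat q(\xi-1-\sigma)+\hat q(\xi+1+\sigma)\big)\qquad\mbox{for }|\xi|\le2.
\end{equation}
In particular $\xi^2-1\ge\sigma$ on $\supp\hat g_0$. So $\hat U_0=\hat g_0/(1-\xi^2-|\eta|^2)$ defines a real smooth $L^2$ solution of $(\Delta+1)U_0=g_0$.

\step{Step 2: The mass lies far from the axis.}
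Let $I_p=\int_{|\eta|\le1}(\sigma+|\eta|^2)^{-p}d\eta$. Since $|\hat b_0|\ge1/2$ on $B(0,3)$, \eqref{ghat} gives $\|U_0\|^2\ge I_2\|q\|^2/C$.

The part of $U_0$ with $|\eta|\ge1$ has norm at most $\|g_0\|$. Since $g_0$ is supported in $|y|\le1$, we have $\|\hat g_0(\cdot,\eta)\|\le C\|g_0\|$ for every $\eta$. By Minkowski's inequality, the part with $|\eta|\le1$ has $L^2(ds)$ norm at most $CI_1\|g_0\|$ for every $y$. Hence
\[
\frac{\|U_0\|^2_{\{|y|\le1\}}+\|g_0\|^2}{\|U_0\|^2}\le C\,\frac{1+I_1^2}{I_2}.
\]
For $N=2,3,4,5$ the right side is of order
\[
\sigma^{1/2},\qquad\sigma\log^2(1/\sigma),\qquad\sigma^{1/2},\qquad1/\log(1/\sigma),
\]
respectively. Fix $\sigma$ so small that it is less than $(\e/4)^2$.

\step{Step 3: Localization.}
From $|q(s)|\le\min(1,\Lambda/|s|)^m$ we obtain
\[
\||x|^ig_0\|+\||x|^i\nabla g_0\|\le C\Lambda^{1/2}(2\Lambda)^i,\qquad0\le i\le m-1.
\]
On $\supp\hat g_0$, Cauchy's estimates bound the $i$th derivative of $(1-\xi^2-|\eta|^2)^{-1}$ in any coordinate direction by $i!(C/\sigma)^{i+1}$. For $i\le m$ this is at most $C\sigma^{-1}(C\Lambda)^i$. Leibniz's rule in each coordinate direction then gives
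\[
\||x|^{m-1}U_0\|+\||x|^{m-1}\nabla U_0\|\le C\sigma^{-1}\Lambda^{1/2}(C_1\Lambda)^{m-1},\qquad C_1=C_1(N).
\]
Take $m=\lfloor\sigma M/(8C_1)\rfloor$, so that $M/2\ge2C_1\Lambda$. The $H^1$ norm of $U_0$ on $\{|x|\ge M/2\}$ is then at most $C\sigma^{-1}\Lambda^{1/2}2^{-m}$, which is exponentially small in $M$. Multiply $U_0$ by a cut-off that equals $1$ on $B(0,M/2)$ and is supported in $B(0,M)$, and normalize. Since $\supp g_0\subset O$, the result has the stated properties for large $M$.
\end{proof}

Fix $\alpha\in(0,2)$ and a function $w_\alpha\le1$ that is smooth and positive on $\R^N\setminus\{0\}$, equals $|x|^\alpha$ near $0$, and equals $1$ for $|x|\ge1$.

\begin{lemma}\label{Lreal}
Let $O$ be a finite union of disjoint open balls. Let $U\in C_0^\infty(\R^N)$ be real, $g=(\Delta+1)U$ and $\e'>0$. There are a weight $w\le2$ and a Lipschitz function $u$, supported in $\supp U$, with the following properties. The weight is smooth and positive away from the centers of the balls. Near each center it is a positive multiple of the $\alpha$th power of the distance to that center, and it equals $1$ outside a compact subset of $O$. Moreover,
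\begin{gather}
\|u-U\|\le C(N)\big(\|U\|_O+\|g\|\big)+\e',\label{real1}\\
\Big|\int(w\nabla u\cdot\nabla\phi-u\phi)+\int_{\R^N\setminus O}g\phi\Big|\le\e'\big(\|\sqrt w\nabla\phi\|_O+\|\phi\|_O\big),\qquad\phi\in C_0^\infty(\R^N).\label{real2}
\end{gather}
\end{lemma}

\begin{proof}
We fill most of $O$ with small resonators, each with a coating that cancels its dipole field.

\step{Step 1: One inclusion.}
Let $k_i^2$ and $\varphi_i$ be the radial Dirichlet eigenvalues and eigenfunctions of the unit ball, with $\varphi_i$ of mean square one. Write $1=\sum_ib_i\varphi_i$. Each $b_i$ is nonzero, because $\varphi_i$ has nonzero normal derivative. For $k_1<k<k_2$, the radial solution of $(\Delta+k^2)J_k=0$ with boundary value $1$, and its mean, are
\[
J_k=\sum_i\frac{k_i^2b_i}{k_i^2-k^2}\varphi_i,\qquad\mu(k)=\sum_i\frac{k_i^2b_i^2}{k_i^2-k^2}.
\]
Thus $\mu$ increases from $-\infty$ to $+\infty$ on $(k_1,k_2)$. Comparing the poles at the two ends shows that the mean of $J_k^2$ is at most $C(1+\mu(k)^2)$.

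For the coating, let $p(r)$ be the multiple of $r+\frac{2^{-N}}{N-1}r^{1-N}$ with $p(1)=1$. Then $p'(1/2)=0$, and $w_*=1/p'(1)$ lies in $(1,5/3]$. For a vector $e$, consider the field that equals $0$ for $|x|<\frac12$, $w_*\nabla\big(p(|x|)\,e\cdot x/|x|\big)$ for $\frac12<|x|<1$, and $e$ for $|x|>1$. It is divergence free, since $p(|x|)\,e\cdot x/|x|$ is harmonic and the normal components match. Let $\Xi$ be a Lipschitz vector field that equals $(p(|x|)-|x|)x/|x|$ on the shell and $0$ for $|x|\ge1$.

\step{Step 2: Many inclusions.}
We have $g=0$ almost everywhere on $\{U=0\}$. So there is a finite union $K\subset O\cap\{U\ne0\}$ of closed dyadic cubes, avoiding the centers of the balls, with $\|g\|_{O\setminus K}\le\e'/4$. Divide $K$ into small cubes of side $2\varrho$. In the cube with center $c$, call $B(c,\varrho/2)$ the core and $B(c,\varrho)\setminus B(c,\varrho/2)$ the shell. The core occupies a fraction $\theta_N$ of the cube. Choose $k=k(c)$ so that
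\[
\theta_NU(c)\big(\mu(k)-1\big)=-g(c).
\]
These values stay in a compact subset of $(k_1,k_2)$ as $\varrho\to0$. Set $w=(\varrho/2k)^2$ on the core, $w=w_*$ on the shell and $w=1$ elsewhere. The function $J^c(x)=J_k(2(x-c)/\varrho)$ satisfies $w\Delta J^c+J^c=0$ on the core. Set $u=U$ outside $K$, and on each cube put
\[
u=U+\varrho\,\nabla U(c)\cdot\Xi\Big(\frac{x-c}\varrho\Big)+U(c)(J^c-1)\one_{\rm core}.
\]
Then $u$ is Lipschitz and $\limsup_{\varrho\to0}\|u-U\|^2\le C(N)\int_K(U^2+g^2)$. This gives \eqref{real1}.

The expression inside the absolute value in \eqref{real2} equals $\mathcal L(\phi)-\int_{O\setminus K}g\phi$, where
\[
\mathcal L(\phi)=\int_K(w\nabla u-\nabla U)\cdot\nabla\phi-\int_K(u-U+g)\phi.
\]
Put $[\phi]=\|\sqrt w\nabla\phi\|_K+\|\phi\|_K$. In the rest of this step, constants may depend on $U$ and $K$ but not on $\varrho$. Extending $\phi$ from each shell into its core, as in Lemma \ref{Lext} after a reflection, we write $\phi=\phi_1+\phi_2$, where $\phi_2\in H_0^1({\rm cores})$ and
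\[
\|\phi_1\|_{H^1(K)}+[\phi_2]\le C[\phi].
\]

On a core, $u-U(c)J^c$ is $O(\varrho)$ with bounded gradient, and $\sqrt w=O(\varrho)$. Hence
\[
\mathcal L(\phi_2)=\int(w\nabla u\cdot\nabla\phi_2-u\phi_2)=O(\varrho)[\phi].
\]
On the cores we also have $w\nabla u=O(\varrho)$. By Step 1 with $e=\nabla U(c)$, the field $w\nabla u-\nabla U$ therefore differs by $O(\varrho)$ from a divergence free field supported in $K$. The function $u-U+g$ is bounded, and by the choice of $k$ its mean on each small cube is $O(\varrho)$. The Poincar\'e inequality on these cubes gives $\mathcal L(\phi_1)=O(\varrho)[\phi]$. Fix $\varrho$ so small that \eqref{real1} holds and $|\mathcal L(\phi)|\le\frac14\e'[\phi]$.

\step{Step 3: Smoothing and degeneracy.}
Replace $w$ by a smooth function between $w$ and $2$ that differs from $w$ only in a thin neighborhood of the interfaces. Then multiply it by $w_\alpha((x-x_*)/\varrho')$ for each center $x_*$ of a ball of $O$, and call the result $\tilde w$. For small $\varrho'$ we have $\tilde w\ge w$ on $K$, so the bound for $\mathcal L$ also holds in the new norm. The change in the left side of \eqref{real2} is at most
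\[
\|(\tilde w-w)\tilde w^{-1/2}\nabla u\|\,\|\sqrt{\tilde w}\nabla\phi\|_O.
\]
The first factor tends to $0$ as the neighborhood shrinks and $\varrho'\to0$, because $\nabla u$ is bounded and $\alpha<N$. So $\tilde w$ is the required weight.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Let $M_k$ be the number of indices with $2^{-k-1}<h_n\le2^{-k}$. These indices are consecutive, and we call them the $k$th run. Suppose that $M_k=O(k)$. Then for $n$ in the $k$th run,
\[
a_n\le\sum_{i\ge k}M_i2^{-i}\le Ck2^{-k}\le Ch_n\log(1/h_n),
\]
contrary to \eqref{slow}. Hence $\limsup M_k/k=\infty$.

For each $j\ge1$, let $c$ and $M_0$ be given by Lemma \ref{Lguide} with $\e=1/j$. Choose $k=k(j)>k(j-1)$ so that $\la=2^k/6$ and $M=M_k/30$ satisfy
\[
\la\ge j,\qquad M\ge\max(M_0,1),\qquad\la^2e^{-cM}\le1.
\]
Move the midpoint of the run to the origin and dilate by $\la$. The gaps of the run then lie in $(\frac1{12},\frac16]$. Its balls $B_n$ lie in $\{|y|\le1\}$, and the balls $\frac12B_n$ have radius larger than $\frac1{48}$. Its centers span an interval of length at least $(M_k-1)/12\ge2M$, so $B(0,M)$ meets no ball $B_n$ outside the run. Taking $k$ large, we also ensure that $B(0,M)$ lies in the dilated domain and does not meet the boundary layer of $\om$.

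Extend the centers of the run to a two-sided sequence with gaps in $[\frac1{12},\frac16]$, and take $U$ from Lemma \ref{Lguide}. Apply Lemma \ref{Lreal} with $\e'=\la^{-4}$, where $O$ is the union of the balls of radius $\frac1{50}$ around the centers of the run. Undoing the dilation defines $w$ on the balls of this run. Do this for every $j$. On all remaining balls put $w=w_\alpha(4(x-x_n)/r_n)$, and put $w=1$ elsewhere. This weight has the regularity stated in the theorem.

Let $u_j$ be the function $u$ of Lemma \ref{Lreal}, brought back to $\Om$ by the dilation that preserves the $L^2$ norm, and let $\la_j$ be the corresponding $\la$. Its support meets only balls of its own run. By \eqref{real1}, $\|u_j\|\to1$ and $\|u_j\|_\om\to0$. By \eqref{real2}, in the dual of $\mcH_0^1(\Om)$,
\[
(A-\la_j^2)u_j=f_j+f_j',\qquad\|f_j\|\le1,\qquad\|f_j'\|_{\mcH_0^1(\Om)'}\le2\la_j^{-2}.
\]
Put $z_j=u_j-(A+1)^{-1}f_j'$. Then $\|z_j-u_j\|\le2\la_j^{-2}$, and
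\[
(A-\la_j^2)z_j=f_j+(1+\la_j^2)(A+1)^{-1}f_j'
\]
is bounded in $L^2(\Om)$. So $z_j\in D(A)$, and Lemma \ref{Lhautus}(ii) completes the proof.
\end{proof}

\section{Concluding Remarks}\label{Se7}

We have located the limit of the isolation strategy of \cite{YW} for the chains $\exp(-bn^\gamma)$ in a homogeneous background. The two thresholds have separate causes. A run of $M$ comparable balls can hold a wave with leakage $e^{-cM}$, and this defeats the control once $M$ is large compared with the logarithm of the frequency. That gives $\gamma=1/2$. The wave must also keep its mass away from the chain. For $N\ge4$ its transverse profile approaches $|y|^{3-N}$, which is square integrable at infinity in $\R^{N-1}$ exactly when $N\ge6$.

Some questions remain open. The time in Theorem \ref{T1} comes from a contradiction argument and is not explicit. The weight in Theorem \ref{T2} has a fine structure inside the balls, so the theorem does not decide what happens for one fixed profile, such as $(2|x-x_n|/r_n)^\alpha$, when $\gamma<1/2$ and $N\le5$. We have also not treated points that are not collinear, or control near only part of the boundary.

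\end{document}
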